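# ON THE ERROR PROBABILITY IN THE SELECTION OF MARKOV RANDOM FIELD TEXTURE MODELS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the pseudo-likelihood BIC of Ji and Seymour, which chooses among finitely many linear models of finite-range pair-potentials from one $n\times n$ image with finitely many grey-levels. When the true model lies in a larger candidate, the probability of a wrong choice is shown to be asymptotically equal to a mixture of Gaussian tail probabilities. No mixing or stationarity is assumed. The decay is polynomial, and its exponent can depend on the phase. The supremum of the exponents valid for all potentials with a given neighborhood is $1/\vartheta$, where $\vartheta$ is the Turán constant of the neighborhood. For regular compactly supported priors, and lists containing two nested models one dimension apart, the smallest possible Bayes risk has order $\sqrt{\log n}/n$. Multiplying the BIC penalty by more than $\vartheta$ always attains this order; multiplying it by less need not.

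## 1. INTRODUCTION

The likelihood of a Markov random field (MRF) is rarely computable, so texture models are usually compared through the pseudo-likelihood of Besag (1975). In *On the selection of Markov random field texture models*, cited below as JS [see also Ji and Seymour (1996)], the pseudo-likelihood of a periodized image is combined with the penalty of Schwarz (1978). The resulting BIC is proved consistent for every Gibbs random field (GRF) of the true potential. Its error probability is bounded by $O(n^{-a})$, with an unspecified $a\in(0,1)$ depending on the potential. JS compare this bound with the exact iid asymptotics of Rubin and Sethuraman (1965a), and they propose studying rates of normal approximation, where phase transition is the obstacle.

Later work has followed two lines. The first concerns consistency and upper bounds. Comets (1992) proved exponential consistency of the estimators, Guyon and Yao (1999) bounded misfitting probabilities for general penalized contrasts, and Csiszár and Talata (2006) proved strong consistency of a related criterion with growing neighborhoods. The second line concerns central limit theorems without mixing [cf. Guyon and Künsch (1992), Comets and Janžura (1998), Deb (2025)]. These are results on weak convergence, so they do not evaluate probabilities that vanish polynomially. We know of no earlier determination of the error rate for general GRFs.

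Here we find that rate and show how far it can be improved. Suppose the true model is contained in a larger candidate.

(i) For every GRF, the error probability equals a mixture of Gaussian tail probabilities, up to a factor $1+O(n^{-1/10})$. In particular it never decays faster than polynomially.

(ii) Unlike consistency, the rate is affected by phase transition. For one low-temperature Ising potential, the exponent is near $1/2$ in one phase and near $1$ in another. In the first phase, periodization also costs an unbounded factor $\exp\{(\kappa+o(1))\sqrt{\log n}\}$.

(iii) The error probability is at most $n^{-1/\vartheta+o(1)}$, and $1/\vartheta$ cannot be increased if the number of grey-levels is unrestricted. For potentials of range $R$ we have $\vartheta=\lceil (R+1)^2/2\rceil$. Two grey-levels already allow an error probability of at least $n^{-16/\vartheta}$.

(iv) In the decision problem of JS, under the conditions in the abstract, no procedure has Bayes risk of smaller order than $\sqrt{\log n}/n$. The critical multiplier of the penalty for always attaining this order is $\vartheta$. Since $\vartheta\ge2$, the BIC itself falls short.

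The main tool is a Gaussian comparison for the pseudo-likelihood score, with small *relative* error, that holds for every GRF.

Section 2 sets up the problem. Section 3 proves the comparison and derives (i) and (ii). Section 4 proves (iii) and (iv), and Section 5 lists what remains open.

## 2. MRFs AND THE SELECTION PROBLEM

### 2.1. Pair-potentials and the BIC.

Let $S$ be a finite set of grey-levels, $o$ the origin of $\mathbb Z^2$, and $N\subset\mathbb Z^2\setminus\{o\}$ a finite, nonempty, symmetric neighborhood. Put $N_0=N\cup\{o\}$ and $R=\max_{j\in N}\|j\|$, where $\|j\|=|j_1|+|j_2|$. For a field $X$, write ${}_iX=(X_j,\ j\ne i)$.

A function $U_1$ on $S$ and a symmetric function $U_2$ on $S^2$ are known. The parameter $\theta$ consists of $h$ and the couplings $\beta_j=\beta_{-j}$, $j\in N$. It ranges over a linear space $\Theta$ of such vectors, identified with $\mathbb R^K$. The local characteristics are

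$$p_i(s\,|\,x;\theta)\propto\exp\{\theta\cdot\varphi_i(s,x)\},\qquad \theta\cdot\varphi_i(s,x)=hU_1(s)+\sum_{j\in N}\beta_jU_2(s,x_{i+j}).\tag{2.1}$$

Let $\mathcal G(\theta)$ be the set of all GRFs with these single-site conditional laws. It contains a stationary member, and every member charges every cylinder set [cf. Georgii (1988)]. We assume throughout:

**(A1)** (Identifiability) Different elements of $\Theta$ have different local characteristics.

The candidate models are distinct linear subspaces $L_m\subset\Theta$ of dimensions $k_m$, indexed by a finite set $\mathcal M$. A choice of $S,U_1,U_2,\Theta$ and the $L_m$ is called a *family*. Let

$$\mathcal M_2(m)=\{m':L_{m'}\supsetneq L_m\},\qquad \Theta_m=L_m\setminus\bigcup_{m':\,L_{m'}\not\supset L_m}L_{m'}.$$

Model $m$ is *true* when $\theta\in\Theta_m$.

We observe $X$ on an $n\times n$ square $\Lambda_n$ and extend the observation periodically to $\widetilde X$. For a constant $c>0$, put

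$$\ell_n(\theta)=\sum_{i\in\Lambda_n}\log p_i(\widetilde X_i\,|\,\widetilde X;\theta),\qquad Q_m=\sup_{L_m}\ell_n-c\,k_m\log n.\tag{2.2}$$

The procedure $d_c$ maximizes $Q_m$, with ties broken arbitrarily. The BIC of JS is $d_1$.

### 2.2. The Turán constant of a neighborhood.

Call a real even function $\phi$ on $\mathbb Z^2$ *admissible* if it vanishes off $N_0$, $\phi(o)=1$, and

$$\widehat\phi(\omega)=\sum_j\phi(j)\cos(j\cdot\omega)\ge0\quad\text{for all }\omega.$$

The Turán constant is

$$\vartheta=\vartheta(N)=\max\Big\{\sum_j\phi(j):\ \phi\text{ admissible}\Big\}.\tag{2.3}$$

It is a lattice analogue of the theta number of Lovász (1979).

We recall two standard bounds [cf. Kolountzakis and Révész (2006)]. If $A-A\subset N_0$, then $1_A*1_{-A}/|A|$ is admissible, so $\vartheta\ge|A|$. In particular $\vartheta\ge2$. If a sublattice of index $q$ misses $N$, then $\widehat\phi$ has average $1$ over the $q$ characters trivial on that sublattice, so $\vartheta\le q$.

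**Example 2.1.** Let $N_0=\{j:\|j\|\le R\}$, as in JS. Then $\vartheta=q:=\lceil(R+1)^2/2\rceil$.

Indeed, $A=\{j:0\le j_1+j_2\le R,\ 0\le j_1-j_2\le R\}$ has $q$ points and diameter at most $R$. Conversely, let $p=\lceil(R+1)/2\rceil$ and $p'=\lfloor(R+1)/2\rfloor$. The sublattice generated by $(p,p')$ and $(-p',p)$ has index $q$. Its four shortest nonzero vectors have $\|j\|=R+1$, and the others have Euclidean length at least $\sqrt{2q}\ge R+1$.

**Example 2.2.** For $N=\{\pm(1,0),\pm(0,1),\pm(2,2)\}$ we have $\vartheta=\sqrt5$.

Evaluating $\widehat\phi$ at $(4\pi/5,4\pi/5)$ gives $\vartheta\le1+1/\cos(\pi/5)=\sqrt5$. Equality holds for

$$\widehat\phi(s,t)=1+\frac{2\cos s+2\cos t+\cos(2s+2t)}{5\cos(\pi/5)}.$$

To see that this is nonnegative, recall that the adjacency matrix of the pentagon has least eigenvalue $-2\cos(\pi/5)$. Apply its quadratic form to five unit complex numbers whose phase increments are $s,s,t,t,-2s-2t$.

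## 3. THE ERROR PROBABILITY OF THE BIC

Fix a family and a compact set $D\subset\Theta$. The field $X$ has law $P\in\mathcal G(\theta)$ with $\theta\in D$. All constants $C$ and all error terms are uniform in $\theta$ and $P$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$.

Let $W_i$ be the gradient, and $-V_i$ the Hessian, of $\log p_i(X_i|X;\cdot)$ at $\theta$. They are bounded functions of $X_{i+N_0}$, and

$$E(W_i\,|\,{}_iX)=0,\qquad E(W_iW_i^t\,|\,{}_iX)=V_i.\tag{3.1}$$

Define

$$Y_n=\frac1n\sum_{i\in\Lambda_n}W_i,\qquad H_n=\frac1{n^2}\sum_{i\in\Lambda_n}V_i,\qquad J_n=\frac1{n^2}\sum_{\substack{i,j\in\Lambda_n\\ i-j\in N_0}}W_iW_j^t,$$

and $\Gamma_n=(H_n,J_n)$. Write the normalized score as

$$\xi_n=\nabla\ell_n(\theta)/n=Y_n+B_n.$$

The term $B_n$ is due to periodization and comes from the $O(n)$ sites near the border. Hence $\Gamma_n$ and $B_n$ are bounded. Altering one pixel $i\in\Lambda_n$ changes $\Gamma_n$ by $O(n^{-2})$ and changes $B_n$ by at most $\delta_i$, where

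$$\delta_i\le C/n,\qquad \sum_{i\in\Lambda_n}\delta_i\le C.\tag{3.2}$$

For stationary $P$, put $H_P=EV_o$ and $J_P=\sum_{j\in N_0}EW_oW_j^t$. Let $\mathcal C(D)$ be the set of pairs $(H_P,J_P)$ obtained from stationary $P\in\mathcal G(\theta)$, $\theta\in D$.

The first two lemmas use familiar conditioning and compactness arguments [cf. JS, Comets (1992), Comets and Janžura (1998)]. We prove them in the form needed here.

**Lemma 3.1.** *Fix an integer $l\ge R$. Suppose that $|f_i|\le1$, that $f_i$ depends only on the pixels in $i+[-l,l]^2$, and that $E(f_i|{}_iX)=0$. Then for $t>0$,*

$$P\Big(\Big|\sum_{i\in\Lambda_n}f_i\Big|>tn\Big)\le2\exp\{-t^2/(2(l+1)^2)\}.$$

*Proof.* Split $\Lambda_n$ into its $q=(l+1)^2$ residue classes modulo $l+1$. Given the field off one class, the $f_i$ in that class are independent and centered. Hoeffding's lemma within each class and Hölder's inequality across classes give $E\exp(s\sum f_i)\le\exp(qs^2n^2/2)$ for all real $s$. Now apply Markov's inequality. □

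**Lemma 3.2.** *(a) The set $\mathcal C(D)$ is compact. For each $(H,J)$ in it, both matrices are positive definite and $J\le\vartheta H$.*

*(b) For every $\epsilon>0$ there is a $C$ such that $P\{\operatorname{dist}(\Gamma_n,\mathcal C(D))>\epsilon\}\le Ce^{-n^2/C}$.*

*Proof.* (a) The pairs $(\theta,P)$ in the definition of $\mathcal C(D)$ form a compact set, on which $(H_P,J_P)$ is continuous.

Fix such a pair and $v\ne0$, and let $w_i=v\cdot W_i$. By (A1), $v^tH_Pv=Ew_o^2>0$. If $j\notin N_0$, then $w_j$ does not involve $X_o$, so $Ew_ow_j=0$ by (3.1). The autocorrelation function of $(w_i)$ is therefore admissible, which gives $v^tJ_Pv\le\vartheta\,v^tH_Pv$.

Next, $\operatorname{Var}\sum_{\Lambda_n}w_i=n^2v^tJ_Pv+O(n)$. Condition on the field off $(2R+1)\mathbb Z^2$. Each $w_i$ involves at most one of the remaining pixels, and these pixels are conditionally independent. Consequently

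$$v^tJ_Pv\ge(2R+1)^{-2}\,E\operatorname{Var}\Big(\sum_{j\in N_0}w_j\,\Big|\,{}_oX\Big).$$

Suppose the right side vanishes. Then $\sum_{j\in N_0}w_j$ does not depend on $x_o$ in any configuration. On a large torus, $\sum_iw_i$ is thus unchanged by single-site alterations, and so is constant. Give the torus its Gibbs law with parameter $\theta$, and let $F$ be minus its total energy with parameter $v$. Then $w_i=F-E(F|{}_iX)$, whence

$$\operatorname{Cov}\Big(F,\sum_iw_i\Big)=\sum_iEw_i^2>0.$$

This is a contradiction.

(b) Enumerate the indicators $g_1,g_2,\dots$ of cylinder sets. Let $f_k$ be $g_k$ minus its average over $x_o$ under $p_o(\cdot|x;\theta)$, and let $\bar f_{k,n}$ be the mean of the translates of $f_k$ over $\Lambda_n$.

We claim that for some $k_0$, the conditions $n\ge k_0$ and $\max_{k\le k_0}|\bar f_{k,n}|\le1/k_0$ force $\operatorname{dist}(\Gamma_n,\mathcal C(D))\le\epsilon$. Otherwise, choose a counterexample for each $k_0$. Along a subsequence, the parameters converge to some $\theta\in D$ and the empirical fields converge to a stationary law. This law integrates every $f_k$ to zero, so it belongs to $\mathcal G(\theta)$. Then $\Gamma_n$ converges to a point of $\mathcal C(D)$, a contradiction.

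Now apply Lemma 3.1 to $f_1,\dots,f_{k_0}$. □

From now on, $\mathcal K$ is a compact neighborhood of $\mathcal C(D)$ consisting of pairs of positive definite matrices.

Let $Z$ be a standard normal vector in $\mathbb R^K$, independent of $X$. Let $J_n^+$ be the Euclidean projection of $J_n$ onto the positive semidefinite cone, and put

$$G_n=B_n+(J_n^+)^{1/2}Z.$$

The next proof uses the leave-one-out step of Stein's method, as in Guyon and Künsch (1992) and Comets and Janžura (1998), along a Gaussian interpolation [cf. Röllin (2013)]. The error is relative because the derivatives of the test function are bounded by the function itself.

**Theorem 3.1.** *Let $A$ be a Borel set of pairs $(z,H)$, with $z\in\mathbb R^K$ and $H$ a symmetric matrix, and let $A'$ be its $n^{-1/8}$-neighborhood. Then, with $C$ independent of $A$,*

$$P\{(\xi_n,H_n)\in A\}\le(1+Cn^{-1/4})\,P\{(G_n,H_n)\in A'\}+C\exp(-n^{1/8}).$$

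*The same inequality holds with $\xi_n$ and $G_n$ interchanged.*

*Proof.* Let $M=n^{1/4}$. Convolve $(M\operatorname{dist}(\cdot,A)-1)_+$ with a fixed smooth probability kernel rescaled to radius $1/M$. Call the result $\rho$, and put $F=e^{-\rho}$. Since $|\nabla^k\rho|\le CM^k$ for $1\le k\le3$, we have

$$1_A\le F\le1_{A'}+\exp(2-n^{1/8}),\qquad |\nabla^kF|\le CM^kF\quad(k\le3).\tag{3.3}$$

For positive semidefinite $J$, let $f(z,H,J)=EF(z+J^{1/2}Z,H)$. Its derivatives in $(z,H)$ of order $k\le3$ are bounded by $CM^kf$. The heat equation $\partial_Jf=\frac12\nabla_z^2f$ gives, in addition,

$$|\partial_Jf|\le CM^2f,\qquad |\partial_J\nabla_zf|\le CM^3f.$$

For $0\le s\le1$, set

$$\zeta_s=\big(B_n+sY_n,\ H_n,\ (1-s^2)J_n^+\big),\qquad g(s)=Ef(\zeta_s).$$

Then $g(0)=EF(G_n,H_n)$, $g(1)=EF(\xi_n,H_n)$, and

$$g'(s)=E\big[Y_n\cdot\nabla_zf(\zeta_s)-s\operatorname{tr}\big(J_n^+\nabla_z^2f(\zeta_s)\big)\big].\tag{3.4}$$

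For $i\in\Lambda_n$, let $\Delta_i=n^{-1}\sum_{j\in\Lambda_n\cap(i+N_0)}W_j$. Then $\Delta_i=O(1/n)$, and $Y_n-\Delta_i$ does not involve $X_i$. Obtain $\zeta_s^i$ from $\zeta_s$ by replacing $Y_n$ with $Y_n-\Delta_i$, and by resetting $X_i$ to a fixed grey-level inside $B_n$, $H_n$ and $J_n^+$. Since $\zeta_s^i$ is a function of ${}_iX$, (3.1) gives

$$E\big[W_i\cdot\nabla_zf(\zeta_s^i)\big]=0.\tag{3.5}$$

The projection $J\mapsto J^+$ is $1$-Lipschitz. By (3.2) and the derivative bounds, $f$ varies by at most a constant factor as these replacements are made one after another. Taylor's formula therefore yields

$$\nabla_zf(\zeta_s^i)=\nabla_zf(\zeta_s)-s\nabla_z^2f(\zeta_s)\Delta_i+O\big(M^3n^{-2}+M^2\delta_i\big)f(\zeta_s).$$

Insert this in (3.5), divide by $n$ and sum over $i$. Since $n^{-1}\sum_iW_i\Delta_i^t=J_n$, comparison with (3.4) gives

$$|g'(s)|\le CM^3n^{-1}g(s)+CM^2P(J_n\ne J_n^+)\le Cn^{-1/4}g(s)+Ce^{-n}.$$

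The last step uses Lemma 3.2. Gronwall's inequality, applied in each direction, and (3.3) complete the proof. □

Let $\mathcal E_n=\{\Gamma_n\in\mathcal K,\ |\xi_n|\le\log n\}$. By Lemmas 3.1 and 3.2, $P(\mathcal E_n^c)$ is negligible.

**Lemma 3.3.** *There is a constant $C_0$ such that the following hold on $\mathcal E_n$ for large $n$, whenever $\theta\in L_m$.*

*(a) If $\operatorname{dist}(\theta,L_{m'})\ge C_0(|\xi_n|+\sqrt{\log n})/n$, then $Q_{m'}<Q_m$.*

*(b)* $\displaystyle\sup_{L_m}\ell_n=\ell_n(\theta)+\max_{u\in L_m}\big(u\cdot\xi_n-\tfrac12u^tH_nu\big)+O(n^{-1}\log^3n).$

*Proof.* Periodization changes $O(n)$ terms of the Hessian, and the third derivatives of $\ell_n$ are $O(n^2)$. Hence, for $|u|\le2C_0\log n$,

$$\ell_n(\theta+u/n)-\ell_n(\theta)=u\cdot\xi_n-\tfrac12u^tH_nu+O(n^{-1}\log^3n).$$

The eigenvalues of $H_n$ are bounded below on $\mathcal E_n$. So if $C_0$ is large, the left side and the quadratic are both less than $-(cK+1)\log n$ on the sphere $|u|=C_0(|\xi_n|+\sqrt{\log n})$. Both are concave and vanish at $0$, so they obey the same bound outside that sphere. This proves (a). It also confines both maxima in (b) to the ball, which proves (b). □

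Suppose $\mathcal M_2(m)\ne\emptyset$. For positive definite $H$, let

$$\mathcal V(H)=\bigcup_{m'\in\mathcal M_2(m)}\Big\{v\in L_{m'}:\ v^tHu=0\ \ \forall u\in L_m,\quad v^tHv=\frac1{k_{m'}-k_m}\Big\},$$

and define

$$T(z,H)=\max_{v\in\mathcal V(H)}v\cdot z,\qquad \lambda(H,J)=\max_{v\in\mathcal V(H)}v^tJv.$$

With $u_n=\sqrt{2c\log n}$, put

$$\Psi_n(H,J,b)=\Pr\{T(b+J^{1/2}Z,H)>u_n\}.$$

Set $\Psi_n=0$ if $H$ or $J$ is not positive definite.

Let $\overline\Phi$ be the standard normal tail. For $(H,J)\in\mathcal K$ and bounded $b$, the value $\Psi_n$ lies between $\overline\Phi((u_n+C)/\sqrt\lambda)$ and $\Pr\{\sqrt\lambda\,|Z|>u_n-C\}$. Therefore

$$\Psi_n(H,J,b)=n^{-c/\lambda(H,J)}\exp\{O(\sqrt{\log n})\}.\tag{3.6}$$

If $\mathcal M_2(m)$ consists of one model with one extra parameter, then $\mathcal V(H)=\{\pm v\}$ and

$$\Psi_n=\overline\Phi\Big(\frac{u_n-v\cdot b}{\sqrt\lambda}\Big)+\overline\Phi\Big(\frac{u_n+v\cdot b}{\sqrt\lambda}\Big).\tag{3.7}$$

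**Theorem 3.2.** *Suppose $\mathcal M_2(m)\neq\emptyset$ and $D\subset\Theta_m$. Then, uniformly in $\theta\in D$ and $P\in\mathcal G(\theta)$,*

$$P(d_c\ne m)=\big(1+O(n^{-1/10})\big)\,E\,\Psi_n(H_n,J_n,B_n).$$

*If only $D\subset L_m$ is assumed, the right side is an upper bound for $P(d_c\in\mathcal M_2(m))$.*

*Proof.* Decompose each $L_{m'}$ into $L_m$ and its $H_n$-orthogonal complement. Lemma 3.3(b), applied to $m$ and to $m'$, shows that on $\mathcal E_n$,

$$\max_{m'\in\mathcal M_2(m)}\frac{Q_{m'}-Q_m}{k_{m'}-k_m}=\frac{T(\xi_n,H_n)^2-u_n^2}{2}+O(n^{-1}\log^3n).$$

Let $\delta=n^{-1/9}$. On $\mathcal E_n$, for large $n$,

$$T(\xi_n,H_n)>u_n+\delta\ \Longrightarrow\ d_c\ne m,\qquad d_c\in\mathcal M_2(m)\ \Longrightarrow\ T(\xi_n,H_n)>u_n-\delta.$$

If $D\subset\Theta_m$, Lemma 3.3(a) excludes all wrong choices outside $\mathcal M_2(m)$.

By Gram–Schmidt, $T(z,H)=\max_{m'}|A_{m'}(H)z|$ for smooth matrix functions $A_{m'}$. So if $|z|\le\log n$ and $H$ is a first coordinate of $\mathcal K$, moving $(z,H)$ by $n^{-1/8}$ changes $T$ by less than $\delta$. Apply Theorem 3.1 to the set of such pairs with $T>u_n-\delta$. Apply its interchanged form to the set of such pairs with $T>u_n+2\delta$. Up to negligible terms and factors $1+O(n^{-1/4})$, we obtain the upper and lower bounds

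$$P\{T(G_n,H_n)>u_n\mp2\delta,\ \Gamma_n\in\mathcal K\}.\tag{3.8}$$

Given $X$ with $\Gamma_n\in\mathcal K$, the vector $G_n$ has a nondegenerate normal density. Since $T$ is positively homogeneous in $z$, the substitution $z\mapsto(1\mp2\delta/u_n)z$ moves the threshold in (3.8) to $u_n$. On $|z|\le\log n$ it multiplies the density, including the Jacobian, by $1+O(\delta\log^2n)=1+O(n^{-1/10})$. The remaining region contributes a negligible amount.

Finally, $E\Psi_n\ge n^{-C}$ for large $n$ by (3.6), so all negligible terms can be absorbed in the relative error. □

**Corollary 3.1.** *Suppose $\mathcal M_2(m)\ne\emptyset$ and $D\subset\Theta_m$. Let $\lambda_-$ and $\lambda_+$ be the minimum and maximum of $\lambda$ on $\mathcal C(D)$. Then $0<\lambda_-\le\lambda_+\le\vartheta$, and*

$$n^{-c/\lambda_-+o(1)}\le P(d_c\ne m)\le n^{-c/\lambda_++o(1)}.$$

*For $D\subset L_m$, the upper bound holds for $P(d_c\in\mathcal M_2(m))$.*

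*Proof.* Combine Theorem 3.2, (3.6) and Lemma 3.2. □

In particular, if $\mathcal G(\theta)$ has only one stationary member $P_0$, the exponent is exactly $c/\lambda(H_{P_0},J_{P_0})$, however slowly correlations decay.

In the next two examples, $S=\{\pm1\}$, $U_1(s)=s$, $U_2(s,s')=ss'$ and $c=1$.

**Example 3.1.** Let the true model be $\theta=0$, and let its competitor be the nearest-neighbor Ising model with one coupling and $h=0$. Here $H_P=4$, $J_P=8$ and $EB_n=0$. By (3.2) and the bounded differences inequality, $\Gamma_n$ and $B_n$ lie within $n^{-1/4}$ of their means, except with negligible probability. Thus (3.7) gives

$$P(d_1\ne m)\sim2\overline\Phi(\sqrt{\log n})\sim\sqrt{2/\pi}\,(n\log n)^{-1/2}.$$

**Example 3.2.** Let $N=\{(\pm1,\pm1)\}$, with a common coupling $\beta$. The candidates are $L_m=\{h=0\}$ and the whole $(h,\beta)$-plane. The even and odd sublattices carry two noninteracting square-lattice Ising models. Let $P^{++}$ and $P^{+-}$ be the products of their pure phases at $h=0$.

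*For all large $\beta$ there are positive constants $\lambda,\lambda',\kappa$ such that*

$$P^{++}(d_1\ne m)=n^{-1/\lambda}\exp\{(\kappa+o(1))\sqrt{\log n}\},\qquad P^{+-}(d_1\ne m)=n^{-1/\lambda'+o(1)}.$$

*Moreover, $\lambda\to2$ and $\lambda'\to1$ as $\beta\to\infty$.*

*Proof.* We use a result of Chazottes, Collet, Külske and Redig (2007, Section 3). In the plus phase with $\beta$ large, every local function $g$ satisfies

$$E(g-Eg)^{2p}\le C_p\Big(\sum_i(\operatorname{osc}_ig)^2\Big)^p,\qquad p=1,2,\dots,$$

where $\operatorname{osc}_ig$ is the largest change in $g$ caused by pixel $i$. Conditioning on one sublattice extends this to our two product measures. Hence $\Gamma_n$ and $B_n$ again lie within $n^{-1/4}$ of their means, except with negligible probability. Also $E\Gamma_n$ converges at rate $1/n$. By Theorem 3.2 and (3.7), it remains to compute the limits of the means.

Put $\varepsilon=e^{-2\beta}$. In the rest of the proof, asymptotic notation refers to $\beta\to\infty$. Consider the plus phase on one sublattice. By the Peierls estimate, two given distinct nonadjacent sites are both negative with probability $O(\varepsilon^8)$. So, outside an event of that order, the negative sites in a fixed window form the empty set, a single site, or an adjacent pair. By the Gibbs property, a given pattern of these three kinds has probability asymptotic to $1$, $\varepsilon^4$ and $\varepsilon^6$ respectively.

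Let $q_i$ be the number of negative neighbors of $i$, and let $w_i=X_i-\tanh(\beta(4-2q_i))$. In the three patterns:

- $w_i\sim-2$ at a negative site;
- $w_i\sim2\varepsilon^2$ at a positive site with $q_i=1$;
- $w_i\sim2\varepsilon^4$ at a positive site with $q_i=0$.

The scores in the directions $e=(1,0)$, $e'=(0,1)$ and $v=(2,-\frac12)$ are $w_i$, $(4-2q_i)w_i$ and $q_iw_i$. For $j\in N$, summing over the patterns gives

$$Ew_o^2\sim4\varepsilon^4,\qquad Ew_ow_j=O(\varepsilon^6),\qquad E(q_ow_o)^2\sim16\varepsilon^6,\qquad E(q_ow_oq_jw_j)\sim4\varepsilon^6.$$

Under $P^{+-}$, the contributions of the two sublattices to $e^tHe'$ cancel. Therefore $\lambda'=e^tJe/e^tHe\to1$.

Under $P^{++}$ we have $v^tHv\sim16\varepsilon^6$ and $v^tJv\sim32\varepsilon^6$. Also $e'^tHe'\sim64\varepsilon^4$ and $v^tHe'=O(\varepsilon^6)$. The direction $H$-orthogonal to $L_m$ is thus $v-\rho e'$ with $\rho=O(\varepsilon^2)$. The correction $\rho e'$ has squared $H$-norm $O(\varepsilon^8)$, and its squared $J$-norm is of the same order by Lemma 3.2. Hence $\lambda\to2$.

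It remains to find the limit $b$ of $EB_n$ under $P^{++}$. Recall that $EW_i=0$. After periodization, each of the $4n-8$ non-corner border sites has two true neighbors and two neighbors from the opposite side. By mixing of the plus phase, the latter two become independent of the site and its true neighbors as $n\to\infty$.

In this limit the score in direction $v$ receives $8\varepsilon^6$ from single negative neighbors and $-4\varepsilon^6$ from the two true adjacent pairs, up to $o(\varepsilon^6)$. The score in direction $e'$ has mean $o(\varepsilon^4)$, because the terms $8\varepsilon^4$ and $-8\varepsilon^4$ from the empty pattern and the negative center cancel. Therefore $(v-\rho e')\cdot b\sim16\varepsilon^6\ne0$, and (3.7) gives $\kappa>0$. □

*Remark.* It is known that edge effects in two dimensions can be as large as the sampling error [cf. Guyon (1982)]. Example 3.2 shows that they can multiply the error probability of the BIC by more than any power of $\log n$.

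## 4. THE SLOWEST RATE AND THE BAYES RISK

We first determine the exponent that can be guaranteed from the neighborhood alone.

**Theorem 4.1.** *Fix $N$ and $c>0$.*

*(a) For every family, every $\theta\in\Theta_m$ and every $P\in\mathcal G(\theta)$,*

$$P(d_c\ne m)\le n^{-c/\vartheta+o(1)}.$$

*(b) Let $0<\tau_1<\tau_2<\vartheta$. There are a family with the two candidates $L_m=\{h=0\}$ and $\Theta$, and a ball $D$ in $L_m$, such that for large $n$,*

$$n^{-c/\tau_1}\le P(d_c\ne m)\le n^{-c/\tau_2}\qquad\forall\,\theta\in D,\ P\in\mathcal G(\theta).$$

*(c) There are a family of Ising models on $S=\{\pm1\}$, a parameter $\theta\in\Theta_m$ and a $P\in\mathcal G(\theta)$ such that $P(d_c\ne m)\ge n^{-16c/\vartheta}$ for large $n$.*

For the BIC, the worst-case exponent is thus $1/2$ with four neighbors, $1/5$ with the twelve neighbors of Example 2.5 in JS, and $1/\sqrt5$ in our Example 2.2.

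Part (b) builds on a classical fact: the conditional residuals of a Gaussian MRF have covariance proportional to its precision matrix. We transfer this to finitely many grey-levels without assuming uniqueness of the GRF.

Let $\phi$ be admissible, with $\min\widehat\phi>0$ and $\tau=\sum_j\phi(j)\ne1$. For $r\in\mathbb N$, put $\delta=r^{-1/2}$ and

$$S=\{(k-\tfrac12)\delta:-r<k\le r\},\qquad U_1(s)=s,\qquad U_2(s,s')=ss'+\frac{s^2+s'^2}{2(\tau-1)}.$$

Let all coefficients be free in $\Theta$. Taking mixed differences in $s$ and $x_j$ in (2.1) verifies (A1). The candidates are $L_m=\{h=0\}$ and $\Theta$. At the parameter $\theta_0$ with $h=0$ and $\beta_j=-\phi(j)$, the local characteristic at $i$ is $\nu_{b_i}$, where

$$\nu_b(s)\propto e^{-(s-b)^2/2}\quad(s\in S),\qquad b_i=-\sum_{j\in N}\phi(j)X_{i+j}.$$

**Lemma 4.1.** *As $r\to\infty$, $\lambda(H_P,J_P)\to\tau$ uniformly over stationary $P\in\mathcal G(\theta_0)$.*

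*Proof.* First we bound moments. Let $b^*$ be a point of $S$ nearest to $b$. For $k\ge0$ with $b^*+k\delta\in S$,

$$\frac{\nu_b(b^*+k\delta)}{\nu_b(b^*)}=e^{-k(k-1)\delta^2/2}\;e^{-k\delta(b^*-b+\delta/2)}.$$

The last factor, extended by zero beyond the end of $S$, is nonincreasing in $k$. Given $s\ge b^*$, the index $k$ is therefore stochastically dominated by the law proportional to $e^{-k(k-1)\delta^2/2}$ on $k\ge0$. The same argument applies on the left. Hence all moments of $s-b^*$ under $\nu_b$ are bounded uniformly in $b$ and $r$.

We also have $|b^*|\le|b|+1$ and $b^*(b^*-b)\le|b^*|$. Expanding about $b^*$ gives $\int s(s-b)\,d\nu_b\le C(1+|b|)$. For stationary $P$, the spectral representation now yields

$$(\min\widehat\phi)\,EX_o^2\le\sum_{j\in N_0}\phi(j)EX_oX_j=EX_o(X_o-b_o)\le C+C(EX_o^2)^{1/2}.$$

Thus $EX_o^2$ is bounded uniformly in $r$ and $P$.

Next take any sequence of stationary GRFs with $r\to\infty$. Pass to a subsequence converging weakly to a stationary law $P_\infty$ on $\mathbb R^{\mathbb Z^2}$. The measures $\nu_b$ converge to the normal law with mean $b$ and variance $1$, together with all moments, locally uniformly in $b$. So under $P_\infty$,

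$$\eta_i=X_i-b_i=\sum_{j\in N_0}\phi(j)X_{i+j}$$

is standard normal and independent of ${}_iX$. It follows that $E_\infty\eta_o\eta_j=\phi(j)$. Also $\tau E_\infty X_o=E_\infty\eta_o=0$, so $E_\infty X_o=0$.

Let $e$ be the direction of $h$. The scores $e\cdot W_i=X_i-\int s\,d\nu_{b_i}$ have bounded fourth moments and converge jointly in law to the $\eta_i$. Hence

$$e^tH_Pe\to1,\qquad e^tJ_Pe\to\tau.\tag{4.1}$$

Finally we show that $e$ is asymptotically $H_P$-orthogonal to $L_m$. For $u\in L_m$, the part of $u\cdot\varphi_o(s,X)$ that depends on $s$ is $sy+as^2$, where

$$y=\sum_{j\in N}u_jX_j,\qquad a=\frac{\sum_{j\in N}u_j}{2(\tau-1)}.$$

The conditional covariance of $s$ and $sy+as^2$ is $O(1+|y|+|b_o|)$, so it is uniformly integrable. Thus

$$e^tH_Pu\to E_\infty(y+2ab_o)=0.$$

If unit vectors $u^{(r)}\in L_m$ converge to $u$, Fatou's lemma gives

$$\liminf\,(u^{(r)})^tH_Pu^{(r)}\ge E_\infty(y+2ab_o)^2+2a^2>0.$$

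When $a=0$, positivity follows from $E_\infty y^2\ge\max_ju_j^2$. So $H_P$ is uniformly positive definite on $L_m$.

The $H_P$-projection of $e$ onto $L_m$ therefore tends to zero in $H_P$-norm. By Lemma 3.2 it also tends to zero in $J_P$-norm. Together with (4.1), this proves the lemma. □

For part (c), let $\mathbb E=\{j:j_1+j_2\text{ is even}\}$, $N'=N\cap\mathbb E$ and $\vartheta'=\vartheta(N')$, with $\vartheta(\emptyset)=1$. Restricting an admissible function to $\mathbb E$ replaces $\widehat\phi(\omega)$ by $\frac12[\widehat\phi(\omega)+\widehat\phi(\omega+(\pi,\pi))]$. Hence $\vartheta'\ge\vartheta/2$.

**Lemma 4.2.** *Let $\phi$ attain $\vartheta'$. Consider any stationary GRF of the Ising model on $\mathbb E$ with $h=0$ and $\beta_j=-\phi(j)/4$, $j\in N'$. Put $b_i=\sum_{j\in N'}\beta_jX_{i+j}$ and $w_i=X_i-\tanh b_i$. Then*

$$\sum_{j\in N'\cup\{o\}}Ew_ow_j>\frac{\vartheta'}8\,Ew_o^2.$$

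*Proof.* Let $\sigma_i=1-\tanh^2b_i$ and $\bar\sigma=E\sigma_o=Ew_o^2$. Since $\widehat\phi\ge0$,

$$E\tanh^2b_o\le E\,b_o\tanh b_o=E\,b_oX_o=\frac14-\frac14\sum_j\phi(j)EX_oX_j\le\frac14.$$

Thus $\bar\sigma\ge3/4$.

For $j\in N'$, conditioning on ${}_oX$ gives $Ew_ow_j=E(\sigma_o\,\partial w_j)$, where $\partial w_j$ is half the change in $w_j$ as $X_o$ goes from $-1$ to $1$. This quantity is $-\beta_j$ times the mean of $1-\tanh^2$ over an interval of length $2|\beta_j|$ with endpoint $b_j$. Since $1-\tanh^2$ is $1$-Lipschitz, that mean is within $|\beta_j|$ of $\sigma_j$. Therefore

$$Ew_ow_j\ge\tfrac14\phi(j)E\sigma_o\sigma_j-\tfrac1{16}\phi(j)^2\bar\sigma.\tag{4.2}$$

For $j=o$, (4.2) holds strictly, because $E\sigma_o^2\le\bar\sigma$.

The spectral representation of $(\sigma_i)$ gives $\sum_j\phi(j)E\sigma_o\sigma_j\ge\vartheta'\bar\sigma^2$. The function $\phi^2$ is admissible for $N'$, so $\sum_j\phi(j)^2\le\vartheta'$. Summing (4.2), we get

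$$\sum_jEw_ow_j>\vartheta'\bar\sigma\Big(\frac{\bar\sigma}4-\frac1{16}\Big)\ge\frac{\vartheta'\bar\sigma}8.\qquad\square$$

*Proof of Theorem 4.1.* Part (a) is contained in Corollary 3.1 when $\mathcal M_2(m)\ne\emptyset$. Otherwise the error probability is negligible, by Lemma 3.3(a).

For (b), choose $\tau\in(\tau_1,\tau_2)$ with $\tau\ne1$. There is an admissible $\phi$ with sum $\tau$ and $\min\widehat\phi>0$. If $\tau>1$, take a convex combination of $1_{\{o\}}$ and a maximizer in (2.3). If $\tau<1$, take $\widehat\phi(\omega)=1-(1-\tau)\cos(j\cdot\omega)$ with $j\in N$. By Lemma 4.1, we can fix $r$ so that $\tau_1<\lambda<\tau_2$ on $\mathcal C(\{\theta_0\})$. By compactness, the same holds on $\mathcal C(D)$ for a small closed ball $D\subset L_m$ about $\theta_0$. Now apply Corollary 3.1.

For (c), let $\Theta$ have coordinates $h$ and $\beta_j$, $j\in N'$, with candidates $L_m=\{h=0\}$ and $\Theta$. Take an ergodic GRF as in Lemma 4.2. Place it on $\mathbb E$, and place an independent copy with all signs reversed on $\mathbb E+(1,0)$. The result is a GRF $P$ on $\mathbb Z^2$.

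By the ergodic theorem, $\Gamma_n$ converges in probability to a pair $(H,J)$. The entries of $H$ linking $h$ to the couplings are odd under sign reversal, so they cancel between the two copies. The $(h,h)$ entries of $H$ and $J$ are even. Lemma 4.2 therefore gives $\lambda(H,J)>\vartheta'/8\ge\vartheta/16$. Theorem 3.2 and (3.6) complete the proof. □

We now turn to the decision problem of JS, with 0-1 loss. Our condition on the prior is the following.

**(A2)** The prior is $\sum_m\alpha_m\pi_m$ with all $\alpha_m>0$. Each $\pi_m$ has a bounded, compactly supported density on $L_m$ that is bounded away from zero near the origin. When $k_m=0$, $\pi_m$ is the point mass at the origin.

Choose $P_\theta\in\mathcal G(\theta)$ measurably in $\theta$. The Bayes risk of a procedure $d$ based on $X_{\Lambda_n}$ is

$$\mathcal R_n(d)=\sum_m\alpha_m\int P_\theta(d\ne m)\,\pi_m(d\theta).$$

The order $\sqrt{\log n}/n$ in the next theorem is the one known from regular problems with $n^2$ iid observations [cf. Rubin and Sethuraman (1965b)].

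**Theorem 4.2.** *Assume (A2), and suppose that $L_m\subset L_{m'}$ and $k_{m'}=k_m+1$ for some pair of candidates.*

*(a) For large $n$, every procedure $d$ satisfies $\mathcal R_n(d)\ge C^{-1}\sqrt{\log n}/n$.*

*(b) If $c>\vartheta$, then $\mathcal R_n(d_c)=O(\sqrt{\log n}/n)$.*

*(c) If $c<\vartheta$, there are a family and a prior satisfying these assumptions, and an $\epsilon>0$, such that $\mathcal R_n(d_c)\ge n^{-1+\epsilon}$ for large $n$.*

**Lemma 4.3.** *For $\theta,\theta'$ near the origin, the Kullback–Leibler divergence between the laws of $X_{\Lambda_n}$ under $P_{\theta'}$ and $P_\theta$ is at most*

$$C\big(n^2|\theta'-\theta|^2+n|\theta'-\theta|\big).$$

*Proof.* Near the origin, Dobrushin's condition holds with constant at most $1/2$, also after conditioning on finitely many pixels. The local characteristics are Lipschitz in $\theta$. Dobrushin's comparison theorem [Georgii (1988), Theorem 8.20] then gives

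$$|E_{\theta'}(f|x_\Lambda)-E_\theta(f|x_\Lambda)|\le C\,l\,\|f\|_\infty|\theta'-\theta|\tag{4.3}$$

for every finite, possibly empty, $\Lambda$ and every function $f$ of $l$ pixels.

For $x\in S^{\Lambda_n}$, let $\theta\cdot t(x)$ be the sum of the site and bond terms inside $\Lambda_n$, and let $g(x)=\log[P_{\theta'}(x)/P_\theta(x)]$. If $x'$ differs from $x$ only at $i$, then

$$\frac{P_\theta(x')}{P_\theta(x)}=E_\theta\Big[\exp\{\theta\cdot(\varphi_i(x_i',X)-\varphi_i(x_i,X))\}\,\Big|\,X_{\Lambda_n}=x\Big].$$

When $i+N\subset\Lambda_n$, the logarithm of this ratio is $\theta\cdot(t(x')-t(x))$. At the other $O(n)$ sites it is Lipschitz in $\theta$, by (4.3). Changing pixels one at a time shows that $g-(\theta'-\theta)\cdot t$ has oscillation at most $Cn|\theta'-\theta|$. Since $E_\theta g\le0$,

$$E_{\theta'}g\le E_{\theta'}g-E_\theta g\le|\theta'-\theta|\,|E_{\theta'}t-E_\theta t|+Cn|\theta'-\theta|.$$

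Apply (4.3) to each of the $O(n^2)$ terms of $t$. □

*Proof of Theorem 4.2.* (a) Let $v\in L_{m'}$ be a unit vector orthogonal to $L_m$, and put $s_n=\epsilon\sqrt{\log n}/n$. Let $\theta\in L_m$ be near the origin and let $0\le s\le s_n$. If $\epsilon$ is small and $n$ is large, Lemma 4.3 bounds the divergence of $P_{\theta+sv}$ from $P_\theta$ on $\Lambda_n$ by $\frac18\log n$.

For $A=\{d=m'\}$, the entropy inequality gives

$$P_{\theta+sv}(A)\log\frac1{P_\theta(A)}\le\frac18\log n+\log2.$$

So either $P_\theta(A)>n^{-1/2}$, or $P_{\theta+sv}(A)\le1/2$ for all these $s$. In both cases,

$$P_\theta(d\ne m)+\int_0^{s_n}P_{\theta+sv}(d\ne m')\,ds\ge s_n/2.$$

Integrate over $\theta$ and use (A2).

(b) Fix any $m\in\mathcal M$, and let $D$ be the support of $\pi_m$. By Corollary 3.1, $P_\theta(d_c\in\mathcal M_2(m))=O(1/n)$ uniformly on $D$.

By Lemmas 3.1 and 3.2, the event $\mathcal E_n\cap\{|\xi_n|\le C\sqrt{\log n}\}$ fails with probability $O(1/n)$ if $C$ is large. On this event, Lemma 3.3(a) excludes a model $L_{m'}\not\supset L_m$ unless $\theta$ is within $O(\sqrt{\log n}/n)$ of it. Such $\theta$ lie in finitely many slabs of $L_m$ of width $O(\sqrt{\log n}/n)$. By (A2), their $\pi_m$-measure is of that order.

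(c) Use Theorem 4.1(b) with $c<\tau_1$, and take a prior satisfying (A2) with $\pi_m(D)>0$. □

*Remark.* The BIC already misses the optimal order in Example 3.1, where its Bayes risk is at least a constant times $(n\log n)^{-1/2}$. The correction in Theorem 4.2(b) requires no estimate of $H$ or $J$ and no knowledge of the phase.

## 5. CONCLUDING REMARKS

The examples approaching the exponent $1/\vartheta$ use more and more grey-levels. For binary images, Theorem 4.1 places the worst-case exponent of the BIC between $1/\vartheta$ and $16/\vartheta$, and we have not found its value.

In both constructions the question put to the BIC is whether $h=0$. The upper bound also covers candidates that differ only in their couplings, and Example 3.1 shows that it is then sharp for four neighbors. We do not know whether it is sharp in that setting for every $N$.

Theorem 4.2 leaves the boundary case $c=\vartheta$ undecided. Finally, all our estimates concern a fixed list of candidates and a compact set of parameters. Letting the range or the couplings grow with $n$ would require quantitative forms of Lemma 3.2.

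## REFERENCES

(1) Besag, J. (1975). Statistical analysis of non-lattice data. *The Statistician* **24**, 179-195.

(2) Chazottes, J.-R., Collet, P., Külske, C. and Redig, F. (2007). Concentration inequalities for random fields via coupling. *Probab. Theory Related Fields* **137**, 201-225.

(3) Comets, F. (1992). On consistency of a class of estimators for exponential families of Markov random fields on the lattice. *Ann. Stat.* **20**, 455-468.

(4) Comets, F. and Janžura, M. (1998). A central limit theorem for conditionally centred random fields with an application to Markov fields. *J. Appl. Probab.* **35**, 608-621.

(5) Csiszár, I. and Talata, Z. (2006). Consistent estimation of the basic neighborhood of Markov random fields. *Ann. Stat.* **34**, 123-145.

(6) Deb, N. (2025). Pivotal CLTs for pseudolikelihood via conditional centering in dependent random fields. arXiv:2510.04972.

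(7) Georgii, H. O. (1988). *Gibbs Measures and Phase Transitions.* Walter de Gruyter, Berlin.

(8) Guyon, X. (1982). Parameter estimation for a stationary process on a $d$-dimensional lattice. *Biometrika* **69**, 95-105.

(9) Guyon, X. and Künsch, H. R. (1992). Asymptotic comparison of estimators in the Ising model. *Lecture Notes in Statistics* **74**, 177-198. Springer, New York.

(10) Guyon, X. and Yao, J. (1999). On the underfitting and overfitting sets of models chosen by order selection criteria. *J. Multivariate Anal.* **70**, 221-249.

(11) Ji, C. and Seymour, L. On the selection of Markov random field texture models. Manuscript, Dept. of Statistics, Univ. of North Carolina at Chapel Hill. (Cited as JS.)

(12) Ji, C. and Seymour, L. (1996). A consistent model selection procedure for Markov random fields based on penalized pseudolikelihood. *Ann. Appl. Probab.* **6**, 423-443.

(13) Kolountzakis, M. N. and Révész, Sz. Gy. (2006). Turán's extremal problem for positive definite functions on groups. *J. London Math. Soc.* **74**, 475-496.

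(14) Lovász, L. (1979). On the Shannon capacity of a graph. *IEEE Trans. IT* **25**, 1-7.

(15) Röllin, A. (2013). Stein's method in high dimensions with applications. *Ann. Inst. H. Poincaré Probab. Stat.* **49**, 529-549.

(16) Rubin, H. and Sethuraman, J. (1965a). Probabilities of moderate deviations. *Sankhyā, Ser. A* **27**, 325-346.

(17) Rubin, H. and Sethuraman, J. (1965b). Bayes risk efficiency. *Sankhyā, Ser. A* **27**, 347-356.

(18) Schwarz, G. (1978). Estimating the dimension of a model. *Ann. Stat.* **6**, 461-464.
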